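# A short proof of the existence of the Bianco and Yohai estimator for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Haesbroeck gave conditions under which an M-type estimator in logistic regression, such as that of Bianco and Yohai, exists at a finite sample. In this paper we give a short proof of their result. We assume that the sample is in overlap and that the loss is the integral of a function $\psi\ge 0$, which is non-decreasing near $-\infty$ and satisfies $\psi(st)/\psi(-s)\to\infty$ as $s\to\infty$ for every $t>0$. Then minimizers exist and form a bounded set. The proof rests on one comparison: far out along a diverging sequence of parameters, a unit step against its limiting direction lowers both the norm and the objective function. We also show by an example that the continuity claim used in the earlier proof can fail.

**Keywords:** Existence, Logistic Regression, M-estimator, Overlap, Robust Estimation.

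**AMS subject classification:** 62F35, 62J12.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be observations with covariates $x_i\in\mathbb R^p$ and responses $y_i\in\{0,1\}$. Write $z_i=(1,x_i^\top)^\top$. The logistic model assigns to $y_i=1$ the probability $1/(1+\exp(-z_i^\top\gamma))$, where $\gamma=(\alpha,\beta^\top)^\top\in\mathbb R^{p+1}$ is unknown. Given a loss function $\phi$, an M-type estimator charges $\phi(z_i^\top\gamma)$ to an observation with $y_i=0$ and $\phi(-z_i^\top\gamma)$ to one with $y_i=1$. In terms of the signed vectors $a_i=(1-2y_i)z_i$, it is

$$
\hat\gamma_n=\operatorname*{argmin}_{\gamma\in\mathbb R^{p+1}} S(\gamma),\qquad S(\gamma)=\sum_{i=1}^n\phi(a_i^\top\gamma). \tag{1.1}
$$

Observation $i$ is thus misclassified when $a_i^\top\gamma>0$. The loss is non-decreasing, with derivative $\psi\geq0$. As usual, this is taken to mean that

$$
\phi(v)-\phi(u)=\int_u^v\psi(s)\,ds\qquad\text{for all } u,v\in\mathbb R, \tag{1.2}
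$$

which covers differentiable losses as well as losses with kinks.

The Maximum Likelihood (ML) estimator corresponds to $\phi(s)=\log(1+e^s)$. Albert and Anderson (1984) showed that it exists when the two groups of observations overlap. To gain robustness, Bianco and Yohai (1996) worked with a bounded $\phi$. Then $S$ is bounded too, and its infimum need not be attained. Croux and Haesbroeck (2003, Proposition 1) stated that overlap still suffices under a shape condition and a tail condition on $\psi$, and they designed a loss function accordingly. Their proof has three steps:

- On each ray from the origin, it finds a radius beyond which $S$ increases, treating two shapes of $\psi$ separately.
- It invokes the implicit function theorem to make this radius continuous in the direction.
- It maximizes the radius over the unit sphere.

We are not aware of another proof of their result.

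This paper gives a direct proof, which needs no preliminary lemma, no distinction of cases and no bound uniform over directions. It also uses less of the shape condition. Two of its ingredients are borrowed. Weighing the misclassified observations against the well classified ones through the tails of $\psi$ is the idea of Croux and Haesbroeck. Stepping back along the limiting direction of a diverging sequence is a classical device in noncoercive optimization; see Baiocchi et al. (1988), Auslender (1996) and Bertsekas and Tseng (2007). Limiting directions were also used recently by Sablica et al. (2026, Proposition 3) to derive the existence of ML estimators from overlap. Their objective function tends to infinity with the parameter, which a bounded loss rules out. No theorem from these papers is needed below.

Section 2 states the result and explains the idea. Section 3 contains two examples, on the earlier proof and on the role of (1.2). The proof, which does not depend on these examples, is in the Appendix.

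## 2 Existence of the estimator

A sample is in *overlap* if no nonzero $\xi\in\mathbb R^{p+1}$ satisfies both $z_i^\top\xi\ge0$ whenever $y_i=1$ and $z_i^\top\xi\le0$ whenever $y_i=0$. Equivalently,

$$
\text{for every }\xi\ne0\text{ there is an index } j \text{ with } a_j^\top\xi>0. \tag{2.1}
$$

**Proposition 1.** *Let $\phi$ satisfy (1.2) with $\psi\ge0$, and suppose that*

1. *the sample is in overlap;*
2. *$\psi$ is non-decreasing on $]-\infty,L]$ for some $L\in\mathbb R$;*
3. *$\displaystyle\lim_{s\to\infty}\psi(st)/\psi(-s)=\infty$ for every $t>0$.*

*Then $S$ attains its minimum over $\mathbb R^{p+1}$, and the set of minimizers is bounded. In particular, $\hat\gamma_n$ exists and has finite norm.*

Conditions 1 and 3 are those of Croux and Haesbroeck. In Condition 3, a positive number divided by zero may be read as $\infty$. Their second condition asks that $\psi$ be either increasing on $\mathbb R$, or increasing up to some $L_0>0$ and decreasing afterwards. Both alternatives imply Condition 2, so Proposition 1 contains their result.

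The idea of the proof is as follows. Suppose that a sequence $\gamma_k$ diverges with limiting direction $\xi$, and move from $\gamma_k$ to $\gamma_k-\xi$. Observations with $a_i^\top\xi=0$ do not notice the move. All the others have scores of exact order $\|\gamma_k\|$, so only the tails of $\psi$ matter. By overlap, at least one of them is misclassified, and by Condition 3 the gain on this single observation exceeds the total cost on the well classified ones.

## 3 Examples

Both examples have $p=1$ and use

$$
\phi_0(s)=\begin{cases}e^{s-1}& s\le1\\ 2-1/s& s>1,\end{cases}
\qquad
\psi_0(s)=\phi_0'(s)=\begin{cases}e^{s-1}& s\le1\\ 1/s^2& s>1.\end{cases}
$$

This loss is positive, bounded, continuously differentiable and tends to $0$ at $-\infty$. It meets the shape condition of Croux and Haesbroeck with $L_0=1$, as well as Condition 3.

**Example 1.** It matters that the step is taken along the limiting direction, and not along the ray through $\gamma_k$. The observations $(x,y)=(-1,0),(0,1),(1,0)$ are in overlap and give

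$$
S(\alpha,\beta)=\phi_0(\alpha-\beta)+\phi_0(-\alpha)+\phi_0(\alpha+\beta).
$$

The points $\gamma_k=(1,k)^\top$ have limiting direction $\xi=(0,1)^\top$. For all $k\ge7$,

$$
\gamma_k^\top\nabla S(\gamma_k)=(1-k)e^{-k}-e^{-2}+\frac1{1+k}<0,
\qquad
\xi^\top\nabla S(\gamma_k)=\frac1{(1+k)^2}-e^{-k}>0 .
$$

By the first inequality, $S$ is still decreasing at radius $\|\gamma_k\|$ on the ray through $\gamma_k$. The radius beyond which $S$ increases along a ray is therefore unbounded over the unit circle, and so it cannot be continuous in the direction. Hence the continuity statement in Lemma 1 of Croux and Haesbroeck fails for this sample. The second inequality is the effect that our proof uses instead.

**Example 2.** Croux and Haesbroeck introduce $\phi$ as continuous and almost everywhere differentiable, although their proof differentiates it at every point. If one asked only that $\phi'=\psi$ almost everywhere, without (1.2), the result would be false.

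To see this, let $\sigma=4$ on $[0,\infty[$, let $\sigma(-m)=4/(m+1)$ for $m=0,1,2,\dots$, and join consecutive values by rescaled Cantor functions. Then $\phi=\phi_0+\sigma$ is positive, continuous and increasing, tends to $0$ at $-\infty$, and has derivative $\psi_0$ almost everywhere. For $m\le s\le m+1$ we have

$$
\sigma(-s)\ge \frac4{m+2}>2-\phi_0(m)\ge2-\phi_0(s).
$$

The even function $h(s)=\phi(s)+\phi(-s)$ therefore exceeds $6$ everywhere, while it tends to $6$ as $s\to\infty$. The four observations $(x,y)\in\{0,1\}^2$ are in overlap, but $S(\alpha,\beta)=h(\alpha)+h(\alpha+\beta)$ does not attain its infimum $12$.

## 4 Appendix

**Proof of Proposition 1:** Call $\gamma$ a *record* if $S(\gamma)\le S(\gamma')$ whenever $\|\gamma'\|\le\|\gamma\|$. It suffices to show that all records lie in one closed ball $B$. Indeed, the continuous function $S$ attains its minimum over each closed ball centred at the origin, and does so at a record. Hence $\min_B S$ is the global minimum. Moreover, every global minimizer is a record, and so lies in $B$.

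Suppose, on the contrary, that there are records $\gamma_k$ with $r_k=\|\gamma_k\|\to\infty$. Passing to a subsequence, we may assume that $\gamma_k/r_k$ converges to a unit vector $\xi$. Put $b_i=a_i^\top\xi$. For large $k$ we have $\|\gamma_k-\xi\|^2=r_k^2-2\xi^\top\gamma_k+1<r_k^2$. Since $\gamma_k$ is a record, (1.2) gives

$$
0\ge S(\gamma_k)-S(\gamma_k-\xi)=\int_0^1\sum_{i=1}^n b_i\,\psi(a_i^\top\gamma_k-\tau b_i)\,d\tau .
$$

The integrand is thus non-positive at some $\tau_k\in[0,1]$. With $s_{ik}=a_i^\top\gamma_k-\tau_kb_i$, we obtain

$$
\sum_{i=1}^n b_i\,\psi(s_{ik})\le0,\qquad\text{where } s_{ik}/r_k\to b_i . \tag{4.1}
$$

By (2.1), some $b_j$ is positive. Fix $t>0$ so large that $b_i<-b_j/t$ for every negative $b_i$, and put $u_k=s_{jk}/t$, so that $u_k\to\infty$. If $b_i<0$, then $s_{ik}<-u_k\le L$ for large $k$, and Condition 2 gives $\psi(s_{ik})\le\psi(-u_k)$. As $\psi\ge0$, it follows from (4.1) that, for all large $k$,

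$$
b_j\,\psi(tu_k)\;\le\;\sum_{i:\,b_i<0}|b_i|\,\psi(s_{ik})\;\le\;\psi(-u_k)\sum_{i=1}^n|b_i| .
$$

This contradicts Condition 3. $\square$
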